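# Detectability and stabilizability under periodic sampling in a nonuniform framework: a sharp law for the pathological periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic sampling of linear time-varying systems with bounded coefficients and uniformly continuous input and output matrices. Uniform complete observability and uniform exponential detectability can be lost for every large sampling period. We prove that their nonuniform versions survive, for every phase and for all periods outside a set of Hausdorff dimension zero, with bounded gains and an arbitrarily small loss of decay rate. By duality, the same holds for controllability and stabilizability through a zero-order hold, with a controller that stores its last input. We also determine how much uniformity is lost. For an increasing Lipschitz scale $\ell$, transients of size $e^{o(\ell(t))}$ can be guaranteed for all such systems and almost every period if and only if $\int^\infty\ell^{-2}<\infty$. A Hausdorff measure version of this test is also sharp. Finally, for bounded measurable systems whose observability Gramian on a fixed window is at least of order $|t|^{-\nu}$, nonuniform observability survives for almost every period and phase if $\nu<1$, and can be destroyed if $\nu>1$.

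## 1. Introduction

This article concerns the system
$$
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t),\qquad t\in\mathbb R,\tag{1.1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^p$ and output $y\in\mathbb R^m$. Except in Section 6, we assume:

**(H)** $A$ is bounded and measurable, and $B$, $C$ are bounded and uniformly continuous.

A digital device with *period* $h>0$ and *phase* $\tau\in\mathbb R$ reads the output on the grid $t_k=\tau+kh$, $k\in\mathbb Z$, and holds the input equal to $u_k$ on $[t_k,t_{k+1})$. Let $\Phi_A$ be the transition matrix of $\dot x=A(t)x$. Then $x_k=x(t_k)$ obeys
$$
x_{k+1}=A_kx_k+B_ku_k,\qquad y_k=C_kx_k,\tag{1.2}
$$
where
$$
A_k=\Phi_A(t_{k+1},t_k),\qquad B_k=\int_{t_k}^{t_{k+1}}\Phi_A(t_{k+1},s)B(s)\,ds,\qquad C_k=C(t_k).
$$
We ask which structural properties of (1.1) pass to (1.2) when $h$ is not assumed small.

We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure, and fix positive bounds $a\ge\|A(t)\|$ and $\bar c\ge\|C(t)\|$. The constants $K$ and $D$ may change from line to line. The Fourier transform is $\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}dt$. Unless another equation is named, a *solution* is a solution of $\dot x=A(t)x$.

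### 1.1. Observability under sampling

For constant coefficients the answer is the theorem of Kalman, Ho and Narendra [11]. Controllability and observability are preserved if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi i/h$. The *pathological* periods therefore form a discrete set; see also [4]. There are related results for first-order holds [6], for time-invariant systems in Hilbert space [12], and for nonlinear systems under fast sampling [1]. For time-varying systems, [2] studies how many freely placed samples retain the information of a finite output record.

When the coefficients vary, there are no eigenvalues on which to impose a condition. A single system can also resonate with every large period, one after another, so the uniform version of the Kalman–Ho–Narendra theorem is false (Example 1). We know of no earlier substitute that gives detectability or stabilizability of general time-varying systems under slow periodic sampling.

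### 1.2. Detectability in a nonuniform framework

Huerta, Monzón and Robledo [10] introduced nonuniform complete controllability. Nonuniform complete observability (NUCO) and nonuniform exponential detectability (NUED) were developed in [7, 8, 9]. These notions allow the constants in the Gramian and stability estimates to deteriorate exponentially with the initial time. Our starting point is the paper of Huerta and Monzón [8], which works on the whole line, uses the time-reversed dual system, and asks about the robustness of these properties.

We show that this framework is needed even by someone who only cares about uniform systems, since sampling leads out of the uniform class and into the nonuniform one.

### 1.3. Novelty of this work

The main result is Theorem 2. Under (H), outside a set of periods of Hausdorff dimension zero, a uniformly observable or detectable system has a NUCO or NUED sampled system, with bounded gains. A uniformly stabilizable and detectable system is stabilized, nonuniformly, by a digital output feedback, with almost the decay rate available in continuous time.

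Theorems 2 and 3 also give the exact price. Suppose that an error introduced at time $t$ may be amplified by $e^{o(\ell(t))}$ before it decays. The periods for which this cannot be achieved form a set of Hausdorff $g$-measure zero, for every system in the class, if and only if
$$
\int_0^\infty g\Big(\frac1{\ell(t)}\Big)\frac{dt}{\ell(t)}<\infty .
$$
The admissible $\ell$ and $g$ are defined in Section 2.2. In particular, transients $e^{o(\sqrt t\ln t)}$ are achievable for almost every period, whereas $e^{O(\sqrt t)}$ can be impossible for every period above a prescribed positive number. The test has the form of the Khintchine–Jarník laws of Diophantine approximation.

The eigenvalue condition is replaced by Theorem 1. On a time interval of length $T$, the resonant periods in a bounded range lie in a bounded number of intervals of length $1/T$.

### 1.4. Structure of the article

Section 2 contains the definitions and an example. Section 3 counts resonant periods, and Section 4 constructs the observer. The main result and the counterexample showing its sharpness are in Section 5. Section 6 treats systems that are already nonuniform before sampling.

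## 2. Sampled systems: basic notions and preliminaries

### 2.1. Uniform framework

For bounded coefficients, the classical notions take the following form (see [8, 14]).

**Definition 1.** The pair $(A,C)$ is *uniformly completely observable* (UCO) if there are $\sigma,\alpha>0$ such that
$$
M(t,t+\sigma):=\int_t^{t+\sigma}\Phi_A^T(s,t)C^T(s)C(s)\Phi_A(s,t)\,ds\ge\alpha I\qquad(t\in\mathbb R).
$$
It is *uniformly exponentially detectable* (UED) *with rate* $\beta>0$ if some bounded measurable $L$ satisfies $\|\Phi_{A-LC}(t,s)\|\le Ke^{-\beta(t-s)}$ for $t\ge s$.

The pair $(A,B)$ is *uniformly completely controllable* (UCC) if its dual pair $(A^T(-t),B^T(-t))$ is UCO. It is *uniformly stabilizable with rate* $\beta$ if the dual pair is UED with rate $\beta$.

The dual has transition matrix $\Phi_A^T(-s,-t)$, so the last two notions are the usual ones.

For a nonzero solution $x$, we define its *relative output*
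$$
\rho_x(t)=\frac{|C(t)x(t)|}{|x(t)|}.
$$
The uniform hypotheses will be used only through the following two conditions. In both, the inequality is required for all nonzero solutions and all $s\le t$.

**(O)** There is $K$ such that $\displaystyle t-s\le K+K\int_s^t\rho_x$.

**(D$_\beta$)** For every $\beta'<\beta$ there is $K$ such that $\displaystyle \ln\frac{|x(t)|}{|x(s)|}\le K-\beta'(t-s)+K\int_s^t\rho_x$.

**Lemma 1.** *UCO implies* (O), *and UED with rate $\beta$ implies* (D$_\beta$).

*Proof.* Under UCO,
$$
\alpha|x(t)|^2\le\int_t^{t+\sigma}\rho_x^2|x|^2\le\bar c\,e^{2a\sigma}|x(t)|^2\int_t^{t+\sigma}\rho_x .
$$
Adding the resulting lower bounds over consecutive windows gives (O).

Under UED, write $\dot x=(A-LC)x+LCx$. By variation of constants, $f(t)=e^{\beta(t-s)}|x(t)|$ satisfies $f(t)\le K|x(s)|+K\int_s^t\rho_xf$. Gronwall's inequality gives (D$_\beta$). ∎

### 2.2. Nonuniform framework

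A *scale* is an even, 1-Lipschitz function $\ell:\mathbb R\to[1,\infty)$ that is nondecreasing on $[0,\infty)$ and tends to infinity. Examples are $(1+|t|)^\theta$ with $0<\theta\le1$, and $(1+|t|)^{1/2}\ln(e+|t|)$. We will often use
$$
\ell(t)\le\ell(s)+|t-s|.\tag{2.1}
$$

**Definition 2.** A linear difference equation on the grid $(t_k)$, with transition matrix $\Psi(k,j)$, $k\ge j$, is

a) *$\ell$-stable with rate $\beta$* if for every $\delta>0$ there is $K$ such that
$$
\|\Psi(k,j)\|\le Ke^{\delta\ell(t_j)}e^{-(\beta-\delta)(t_k-t_j)}\qquad(k\ge j);
$$

b) *$\ell$-deadbeat* if for every $\delta>0$ there is $D$ such that $\Psi(k,j)=0$ whenever $t_k-t_j\ge\delta\ell(t_j)+D$.

The system (1.2) is *$\ell$-observable* if for every $\delta>0$ there are $D,\alpha>0$ such that, whenever $t_k-t_j\ge\delta\ell(t_j)+D$,
$$
\sum_{i=j}^{k-1}\Phi_A^T(t_i,t_j)C_i^TC_i\Phi_A(t_i,t_j)\ge\alpha e^{-\delta\ell(t_j)}I .\tag{2.2}
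$$

**Remark 1.** Since $\ell(t)\le\ell(0)+|t|$, property a) implies the discrete-time form of nonuniform exponential stability in [8], with an arbitrarily small nonuniformity exponent. Likewise, (2.2) implies the discrete-time form of NUCO, because the other Gramian bounds in that definition follow from (2.2) and the boundedness of $A$ and $C$. An $\ell$-deadbeat equation with bounded coefficients is $\ell$-stable with every rate.

We use the observer $\hat x_{k+1}=A_k[\hat x_k+G_k(y_k-C_k\hat x_k)]+B_ku_k$. Its error $e_k=x_k-\hat x_k$ satisfies
$$
e_{k+1}=A_k(I-G_kC_k)e_k.\tag{2.3}
$$
The controller updates the value stored in the hold:
$$
u_k=u_{k-1}-F_k\begin{pmatrix}x_k\\u_{k-1}\end{pmatrix}.\tag{2.4}
$$
The state of the closed loop (1.2), (2.4) is $w_k=(x_k,u_k)$.

A *gauge* is a continuous nondecreasing function $g:(0,\infty)\to(0,\infty)$ with $g(0+)=0$ and $g(r)/r$ nonincreasing. We denote its Hausdorff measure by $\mathcal H^g$, and put
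$$
\mathcal I(\ell,g)=\int_0^\infty g\Big(\frac1{\ell(t)}\Big)\frac{dt}{\ell(t)}.
$$

### 2.3. An example

**Example 1.** Consider the oscillator with drifting frequency
$$
\dot x=\omega(t)\begin{pmatrix}0&1\\-1&0\end{pmatrix}x,\qquad y=\begin{pmatrix}1&0\end{pmatrix}x,\qquad\omega(t)=2+\sin\ln(1+t^2).
$$
It is UCO, because $1\le\omega\le3$.

If $h\ge\pi/3$, some integer multiple of $\pi/h$ belongs to $[1,3]$. The function $\omega$ takes this value at arbitrarily late times, and $\dot\omega\to0$. Hence there are arbitrarily long runs of matrices $A_k$ arbitrarily close to $\pm I$. Along such runs, some solution of norm one has arbitrarily small samples. So for every $h\ge\pi/3$ and every phase, the sampled system is neither uniformly observable nor uniformly detectable with bounded gains.

## 3. Resonant periods

No observability hypothesis is made in this section.

**Definition 3.** Let $c>0$ and let $J$ be a bounded interval of positive length. A period $h$ is *$c$-resonant on $J$* if there are a phase $\tau$ and a nonzero solution $x$ such that
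$$
\rho_x\le c\ \text{ on } J\cap(\tau+h\mathbb Z),\qquad\text{but}\qquad\int_J\rho_x>3c|J|.
$$

**Theorem 1.** *Assume* (H). *For all $c,h_1>0$ there is $N$ such that, for every $J$, the periods $h\le h_1$ that are $c$-resonant on $J$ can be covered by $N$ intervals of length $1/|J|$.*

For a single solution this is a fact of Fourier analysis. The difficulty is that there is a continuum of solutions, and on a long interval $\rho_x$ can be exponentially sensitive to the initial direction. The first lemma reduces them to a number of sets that does not depend on $J$. It is a form of the cutting lemma of computational geometry, and we prove it by Clarkson's random sampling argument [5]; compare the Mnets of [13].

**Lemma 2.** *For $d\in\mathbb N$ and $0<\varepsilon<1$ there is $N(d,\varepsilon)$ with the following property. For every Borel probability measure $\mu$ on $\mathbb R^d$, there is a family of at most $N(d,\varepsilon)$ Borel sets such that each set $H_w=\{q:\langle q,w\rangle>0\}$, $w\in\mathbb R^d$, contains a member $E$ of the family with $\mu(H_w\setminus E)\le\varepsilon$.*

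*Proof.* Put $b=d(d+1)$, and choose $r>b$ with $(r+2d)^b(1-\varepsilon)^{r-b}<1$. Draw $q_1,\dots,q_r$ independently according to $\mu$. Consider the $r$ equations $\langle q_l,w\rangle=0$, together with the $2d$ equations of the facets of $[-1,1]^d$. Call $w$ a *vertex* if it is the unique solution of $d$ of these equations.

For a tuple of vertices $V=(w_0,\dots,w_d)$, with repetitions allowed, define
$$
\begin{aligned}
E_V&=\{q:\langle q,w_i\rangle\ge0\text{ for all }i,\text{ and }\langle q,w_i\rangle>0\text{ for some }i\},\\
Z_V&=\{q:\langle q,w_i\rangle>0>\langle q,w_j\rangle\text{ for some }i,j\}.
\end{aligned}
$$
A tuple is specified by a list of $b$ equations, and there are $(r+2d)^b$ lists. Fix a list and condition on the at most $b$ points $q_l$ that it involves. If it defines a tuple with $\mu(Z_V)>\varepsilon$, the other points all avoid $Z_V$ with probability at most $(1-\varepsilon)^{r-b}$. We can therefore fix an outcome in which every $Z_V$ containing no $q_l$ has measure at most $\varepsilon$. Our family consists of the sets $E_V$.

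Given $w$, we may assume by scaling that $w\in[-1,1]^d$. Let $\Pi$ be the polytope of all $w'\in[-1,1]^d$ that satisfy $\langle q_l,w'\rangle\ge0$ when $\langle q_l,w\rangle\ge0$, and $\langle q_l,w'\rangle\le0$ for the other $l$. It contains $w$, and its extreme points are vertices. By Carathéodory's theorem, $w$ is a convex combination, with positive weights, of a tuple $V$ of these extreme points. No $q_l$ lies in $Z_V$, and $E_V\subset H_w\subset E_V\cup Z_V$. ∎

The second lemma rests on the standard Plancherel bound for the set where a Fourier transform is large.

**Lemma 3.** *For $h_1,\eta>0$ and $0<\varepsilon<1$ there is $N$ with the following property. Let $E$ be a measurable subset of an interval of length $T$, with $|E|\ge\varepsilon T$. Then the periods $h\le h_1$ for which some grid $\tau+h\mathbb Z$ is at distance at least $\eta$ from $E$ can be covered by $N$ intervals of length $1/T$.*

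*Proof.* We may assume $E\subset[0,T]$. Put $f=\mathbf 1_E$, and take a smooth $\varphi\ge0$ with integral one and support in $(-\eta,\eta)$. If the grid is at distance at least $\eta$ from $E$, then $f*\varphi$ vanishes on it. Poisson summation gives
$$
0=\sum_{r\in\mathbb Z}\hat f(r/h)\,\hat\varphi(r/h)\,e^{2\pi ir\tau/h}.
$$
Choose $r_0\ge1$ such that $\sum_{|r|>r_0}|\hat\varphi(r/h)|\le1/2$ for all $h\le h_1$. We have $|\hat f|\le\hat f(0)=|E|$ and $|\hat\varphi|\le1$, and $|\hat f|$ is even. Hence, for some $1\le r\le r_0$,
$$
r/h\in\Lambda:=\{\xi:|\hat f(\xi)|\ge\gamma T\},\qquad\gamma=\frac{\varepsilon}{4r_0}.
$$

The function $\hat f$ is $\pi T^2$-Lipschitz, so $|\hat f|\ge\gamma T/2$ within distance $\gamma/(2\pi T)$ of $\Lambda$. Since $\int|\hat f|^2\le T$, a $1/T$-separated subset of $\Lambda$ has at most $4\pi/\gamma^3$ points. Thus $\Lambda$ is covered by at most $4\pi/\gamma^3$ intervals of length $2/T$. To conclude, note that each of the $r_0$ maps $\xi\mapsto r/\xi$ is $h_1^2$-Lipschitz on $[r/h_1,\infty)$. ∎

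*Proof of Theorem 1.* If $c\ge\bar c$, no period is resonant. Assume $c<\bar c$, and put $\varepsilon=c/(3\bar c)$ and $T=|J|$.

For every nonzero solution, $x/|x|$ is $a$-Lipschitz. By (H), there is therefore $\eta>0$, independent of $x$, such that $|\rho_x(t)-\rho_x(t')|\le c$ whenever $|t-t'|\le\eta$. If $T<2\eta/\varepsilon$, a bounded number of intervals of length $1/T$ covers all of $(0,h_1]$. So assume $T\ge2\eta/\varepsilon$.

Define
$$
Q(t)=\Phi_A^T(t,0)\big[C^T(t)C(t)-4c^2I\big]\Phi_A(t,0).
$$
With the Frobenius inner product,
$$
S_x:=\{t\in J:\rho_x(t)>2c\}=\{t\in J:\langle Q(t),x(0)x(0)^T\rangle>0\}.
$$
Apply Lemma 2 to the image under $Q$ of normalized Lebesgue measure on $J$. Pull the resulting sets back to $J$, and delete from them the points within distance $\eta$ of an endpoint of $J$. We obtain at most $N(n^2,\varepsilon)$ sets, and every $S_x$ contains one of them, $E$, with $|S_x\setminus E|\le2\varepsilon T$.

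Let $h$, $\tau$, $x$ be as in Definition 3. Then $3cT<2cT+\bar c|S_x|$, so $|S_x|>3\varepsilon T$ and $|E|\ge\varepsilon T$. A grid point at distance less than $\eta$ from $E$ would lie in $J$ and have $\rho_x>c$. Hence there is no such point. The theorem follows by applying Lemma 3 to each of our sets that has measure at least $\varepsilon T$. ∎

We now pass from one interval to the whole line. For a given grid, a solution is *$c$-silent on $(s,t)$* if $|C(t_k)x(t_k)|\le c|x(t_k)|$ for all $t_k\in(s,t)$.

**Proposition 1.** *Assume* (H), *and let $\ell$ be a scale. There is a set $\mathcal R_\ell(A,C)\subset(0,\infty)$ with the following two properties.*

i) *$\mathcal H^g(\mathcal R_\ell(A,C))=0$ for every gauge $g$ with $\mathcal I(\ell,g)<\infty$.*

ii) *Let $h\notin\mathcal R_\ell(A,C)$, let $c>0$ be rational and let $\delta>0$. There is $D$ such that, for every phase and all $s\le t$, each nonzero solution that is $c$-silent on $(s,t)$ satisfies*
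$$
\int_s^t\rho_x\le4c(t-s)+\delta\ell(s)+D.\tag{3.1}
$$

*Proof.* For an integer $q\ge1$, put $s_0=0$ and $s_{i+1}=s_i+\ell(s_i)/q$. Let $\mathcal J_q$ consist of the intervals $(s_i,s_{i+1})$ and their reflections in the origin. Define $\mathcal R_\ell(A,C)$ as the set of periods that, for some $q$ and some rational $c>0$, are $c$-resonant on infinitely many members of $\mathcal J_q$.

i) Fix $q$, $c$ and $h_1$. By Theorem 1, the periods $h\le h_1$ that are $c$-resonant on $(s_i,s_{i+1})$ or on its reflection are covered by $4qN$ intervals of length $1/(2\ell(s_i))$. On $(s_i,s_{i+1})$ we have $\ell\le2\ell(s_i)$, so
$$
g\Big(\frac1{2\ell(s_i)}\Big)\le2q\int_{s_i}^{s_{i+1}}g\Big(\frac1{\ell(t)}\Big)\frac{dt}{\ell(t)}.
$$
These numbers are summable, so the points covered for infinitely many $i$ form an $\mathcal H^g$-null set. A countable union over $q$, $c$ and $h_1\in\mathbb N$ proves i).

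ii) Choose $q$ with $\bar c/q\le\min(c,\delta/2)$. We split the members of $\mathcal J_q$ that meet $(s,t)$ into three classes.

- The nonresonant members contained in $(s,t)$ contribute at most $3c(t-s)$ to the integral.
- The resonant members are finite in number, so they contribute at most a constant $D$.
- At most two members remain, containing $s$ or $t$. Their total length is at most $(\ell(s)+\ell(t))/q$. By (2.1), they contribute at most $\delta\ell(s)+c(t-s)$.

Adding the three contributions gives (3.1). ∎

## 4. Detectability in a sampled context

The observer below waits until some possible error is clearly visible, and then removes it. Removing one direction at a time is familiar from deadbeat design; see for instance [15]. The waiting keeps the gains bounded although the sampled Gramian degenerates.

**Proposition 2.** *Assume* (H), *and let $h\notin\mathcal R_\ell(A,C)$ and $\tau\in\mathbb R$.*

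i) *Under* (O), *there are bounded gains $G_k$ that make (2.3) $\ell$-deadbeat, and (1.2) is $\ell$-observable.*

ii) *Under* (D$_\beta$), *for each $\beta'\in(0,\beta)$ there are bounded gains $G_k$ that make (2.3) $\ell$-stable with rate $\beta'$.*

*The bound on the gains does not depend on $h$ or $\tau$.*

*Proof.* **Step 1: silent solutions.** In case i), choose a rational $c>0$ with $4cK\le1/2$, where $K$ is the constant in (O). By (3.1), for every $\delta>0$ there is $D$ such that the existence of a nonzero $c$-silent solution on $(s,t)$ forces
$$
t-s\le\delta\ell(s)+D.\tag{4.1}
$$

In case ii), fix $\beta'<\beta_1<\beta_2<\beta$. Choose a rational $c>0$ with $4cK\le\beta_2-\beta_1$, where $K$ is the constant in (D$_\beta$) for $\beta_2$. By (3.1), for every $\delta>0$ there is $K_\delta\ge1$ such that each $c$-silent solution on $(s,t)$ satisfies
$$
|x(t)|\le K_\delta e^{\delta\ell(s)}e^{-\beta_1(t-s)}|x(s)|.\tag{4.2}
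$$
In both cases $c$ is independent of $h$, $\tau$ and $\delta$.

**Step 2: a run started at the index $j$.** Put $X_j=I$, and suppose that $X_k$ has been defined. If the range of $X_k$ contains a unit vector $v$ with $|C_kv|>c$, we make a *correction*:
$$
G_k=\frac{v\,(C_kv)^T}{|C_kv|^2}.
$$
Otherwise we put $G_k=0$. In either case, set $X_{k+1}=A_k(I-G_kC_k)X_k$.

We have $\|G_k\|\le1/c$ and $\|I-G_kC_k\|\le\Gamma:=1+\bar c/c$. At a correction, $(I-G_kC_k)v=0$, so the rank of $X_k$ drops. Thus a run contains at most $n$ corrections.

Fix $k>j$ and put $\Delta=t_k-t_j$. The corrections divide $[t_j,t_k]$ into at most $n+1$ intervals. Inside each of them, the error starting from any vector $\xi$ follows a $c$-silent solution. The left endpoint $s$ of each interval satisfies $\ell(s)\le\ell(t_j)+\Delta$.

In case i), if $X_k\xi\ne0$, then all these solutions are nonzero, and (4.1) gives
$$
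\Delta\le(n+1)\big[\delta(\ell(t_j)+\Delta)+D\big].
$$
In case ii), (4.2) gives
$$
\|X_k\|\le\Gamma^nK_\delta^{n+1}\,e^{(n+1)\delta(\ell(t_j)+\Delta)}\,e^{-\beta_1\Delta}.
$$

Call the pair $(j,k)$ *successful* if the run started at $j$ has $X_k=0$ in case i), or $\|X_k\|\le e^{-\beta'\Delta}$ in case ii). The two estimates hold for arbitrarily small $\delta$. Together with (2.1), they show that for every $\delta>0$ there is $D$ such that each unsuccessful pair satisfies
$$
t_k-t_j\le\delta\ell(t)+D\qquad\text{for all }t\in[t_j,t_k].\tag{4.3}
$$

**Step 3: restarting.** Put $k_0=0$. For $i\ge0$, let $k_{i+1}$ be the least $k>k_i$ with $(k_i,k)$ successful. For $i\le0$, let $k_{i-1}$ be the greatest $j<k_i$ with $(j,k_i)$ successful. These indices exist by (4.3), applied with $t=t_{k_i}$.

Each *block* $(k_i,k_{i+1})$ either has one step, or is one step longer than an unsuccessful pair. So the blocks also satisfy (4.3), with a larger $D$. For $k_i\le k<k_{i+1}$, we use the gains of the run started at $k_i$.

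Let $\Psi$ be the resulting transition matrix of (2.3). Any interval $[t_j,t_k]$ consists of whole blocks and at most two partial blocks. By (4.3) and (2.1), the partial blocks have total length at most
$$
R=2\delta\ell(t_j)+\delta(t_k-t_j)+2D.
$$
In case i), if $t_k-t_j>R$, then there is a whole block, and $\Psi(k,j)=0$. In case ii),
$$
\|\Psi(k,j)\|\le\Gamma^{2n}e^{(a+\beta')R}e^{-\beta'(t_k-t_j)}.
$$
The gains do not depend on $\delta$, which is arbitrary. This proves both assertions about (2.3).

**Step 4: the Gramian in case i).** The samples of a solution satisfy
$$
x_{i+1}=A_i(I-G_iC_i)x_i+A_iG_iy_i .
$$
If $\Psi(k,j)=0$, then $x_k=\sum_{i=j}^{k-1}\Psi(k,i+1)A_iG_iy_i$. Moreover $|x_j|\le e^{a(t_k-t_j)}|x_k|$, and all the coefficients are bounded. Hence there is $K\ge1$, independent of $j$ and $k$, such that
$$
|x_j|^2\le e^{K(t_k-t_j)}\sum_{i=j}^{k-1}|y_i|^2 .
$$
Given $\delta$, let $D$ correspond to $\delta/K$ in the deadbeat property. For the first $k$ with $t_k-t_j\ge\delta\ell(t_j)/K+D$, we obtain (2.2) with $\alpha=e^{-K(D+h)}$. The sum in (2.2) is nondecreasing in $k$, so (1.2) is $\ell$-observable. ∎

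## 5. Observability, detectability and their duals; main result

**Theorem 2.** *Assume* (H), *and let $\ell$ be a scale. There is a set $\mathcal P_\ell\subset(0,\infty)$ such that*
$$
\mathcal H^g(\mathcal P_\ell)=0\quad\text{for every gauge $g$ with }\mathcal I(\ell,g)<\infty,
$$
*and such that the following holds for every period $h\notin\mathcal P_\ell$, every phase $\tau$, and all $0<\beta'<\beta$.*

i) *If $(A,C)$ is UCO, then (1.2) is $\ell$-observable, and there are bounded gains $G_k$ that make (2.3) $\ell$-deadbeat.*

ii) *If $(A,C)$ is UED with rate $\beta$, there are bounded gains $G_k$ that make (2.3) $\ell$-stable with rate $\beta'$.*

iii) *If $(A,B)$ is UCC, there are bounded gains $F_k$ that make the closed loop (1.2), (2.4) $\ell$-deadbeat. If $(A,B)$ is uniformly stabilizable with rate $\beta$, there are bounded gains that make it $\ell$-stable with rate $\beta'$.*

iv) *If (1.1) is both UED and uniformly stabilizable with rate $\beta$, use the gains of* ii) *and* iii) *and replace $x_k$ by $\hat x_k$ in (2.4). The resulting output feedback loop is $\ell$-stable with rate $\beta'$.*

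The gauges $g(r)=r^d$, $0<d\le1$, give the following consequence.

**Corollary 1.** *In Theorem 2:*

a) *For $\ell(t)=1+|t|$, the set $\mathcal P_\ell$ has Hausdorff dimension zero. Outside it, sampling turns UCO into NUCO, and UED into NUED.*

b) *For $\ell(t)=(1+|t|)^\theta$ with $1/2<\theta<1$, its dimension is at most $1/\theta-1$.*

c) *If $\int_0^\infty\ell^{-2}<\infty$, it has Lebesgue measure zero.*

### 5.1. An auxiliary result for the hold

The dual of holding the input is not sampling the output, but sampling its integral. We therefore add the equation $\dot z=Cx$ and observe only $z$. The *integrated pair* of $(A,C)$ is
$$
\widehat A=\begin{pmatrix}A&0\\C&0\end{pmatrix},\qquad\widehat C=\begin{pmatrix}0&I\end{pmatrix}.
$$
It again satisfies (H).

**Lemma 4.** *Assume* (H). *If $(A,C)$ is UCO, then $(\widehat A,\widehat C)$ satisfies* (O). *If $(A,C)$ is UED with rate $\beta$, then $(\widehat A,\widehat C)$ satisfies* (D$_\beta$).

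*Proof.* Consider first the larger output matrix $C^*=\operatorname{diag}(C,I)$. If $(A,C)$ is UCO, so is $(\widehat A,C^*)$, because
$$
|x(t)|^2\le\alpha^{-1}\int_t^{t+\sigma}|Cx|^2,\qquad|z(t)|\le\frac1\sigma\int_t^{t+\sigma}|z|+\int_t^{t+\sigma}|Cx| .
$$
If $(A,C)$ is UED with rate $\beta$ and gain $L$, then $(\widehat A,C^*)$ is UED with the same rate, because
$$
\widehat A-\begin{pmatrix}L&0\\I&\beta I\end{pmatrix}C^*=\operatorname{diag}(A-LC,\,-\beta I).
$$

For a nonzero solution $w=(x,z)$ of $\dot w=\widehat Aw$, put $\rho^*=|C^*w|/|w|$ and $\rho=|z|/|w|$. By Lemma 1, the required conditions hold with $\rho^*$ in place of $\rho$. It is therefore enough to find, for every $\varepsilon>0$, a constant $K$ with
$$
\int_s^t\rho^*\le\varepsilon(t-s)+K+K\int_s^t\rho .\tag{5.1}
$$

By (H), there is $\eta>0$ such that $\|C(r')\Phi_A(r',r)-C(r)\|\le\varepsilon$ whenever $r\le r'\le r+\eta$. Integrating $\dot z=Cx$ over $[r,r+\eta]$ gives
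$$
|C(r)x(r)|\le\varepsilon|x(r)|+\frac{|z(r)|+|z(r+\eta)|}{\eta}.
$$
Since $\widehat A$ is bounded, $|w(r+\eta)|\le K|w(r)|$. Hence $\rho^*(r)\le\varepsilon+K\rho(r)+K\rho(r+\eta)$. Integrating and using $\rho\le1$, we obtain (5.1). ∎

### 5.2. Proof of main result

Put
$$
\widetilde A=\begin{pmatrix}A&B\\0&0\end{pmatrix},\qquad\widetilde B=\begin{pmatrix}0\\I\end{pmatrix}.
$$
The pair $(A',C')=(\widetilde A^T(-t),\widetilde B^T)$ is the integrated pair of the dual of $(A,B)$. Define
$$
\mathcal P_\ell=\mathcal R_\ell(A,C)\cup\mathcal R_\ell(A',C').
$$
Proposition 1 gives the assertion on Hausdorff measure. Statements i) and ii) follow from Lemma 1 and Proposition 2.

To prove iii), write the closed loop as
$$
w_k=(I-\widetilde BF_k)\,\Phi_{\widetilde A}(t_k,t_{k-1})\,w_{k-1}.
$$
By Lemma 4, Proposition 2 applies to $(A',C')$ on the reflected grid $t'_k=-t_{-k}$, which also has period $h$. Let $G'_k$ be the resulting gains and $\Psi'$ the transition matrix of the error. Since $\Phi_{A'}(t,s)=\Phi_{\widetilde A}^T(-s,-t)$,
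$$
\Psi'(-k+1,-k)^T=\big(I-\widetilde B\,(G'_{-k})^T\big)\,\Phi_{\widetilde A}(t_k,t_{k-1}).
$$
With $F_k=(G'_{-k})^T$, the closed loop therefore has transition matrix
$$
\Psi_c(k,j)=\Psi'(-j,-k)^T.
$$
This gives the properties of Definition 2 with $\ell(t_k)$ in place of $\ell(t_j)$. By (2.1), returning to $\ell(t_j)$ costs an extra $\delta$ in the rate, or a factor $1/(1-\delta)$ in the deadbeat time. As $\delta$ is arbitrarily small, iii) follows.

For iv), use the coordinates $(w_k,e_k)$. The error still obeys (2.3), with transition matrix $\Psi$, while the equation for $w_k$ gains the term $\widetilde BF_k\binom{e_k}{0}$. The full transition matrix is block triangular, with diagonal blocks $\Psi_c$ and $\Psi$. By (2.1), the norm of the remaining block is at most
$$
K\sum_{i=j+1}^k\|\Psi_c(k,i)\|\,\|\Psi(i,j)\|\le K(k-j)\,e^{2\delta\ell(t_j)}e^{-(\beta'-2\delta)(t_k-t_j)}.
$$
Since $k-j\le Ke^{\delta(t_k-t_j)}$ and $\delta$ is arbitrary, the proof is complete. ∎

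**Remark 2.** Between samples, $|x(t)|\le K|w_k|$, so the decay estimates also hold in continuous time. For $k\ge0$, the gain $G_k$ uses the coefficients only up to time $t_k$. The gain $F_k$ uses future coefficients, as Riccati feedback does.

### 5.3. A counterexample

We now show that the integral condition cannot be weakened, even for smooth scalar systems and unbounded gains.

**Theorem 3.** *Let $\ell$ be a scale and $g$ a gauge with $\mathcal I(\ell,g)=\infty$, and let $h_0>0$. There are a scalar system (1.1) and a set $\mathcal P\subset[h_0,\infty)$ with the following properties.*

i) *$A=1$, and $B$, $C$ are bounded together with all their derivatives. The system is UCO and UCC. It is also UED and uniformly stabilizable with every rate.*

ii) *$\mathcal P$ is a dense $G_\delta$ subset of $[h_0,\infty)$, and $\mathcal H^g(\mathcal P)>0$. If $g(r)=r$, then $\mathcal P=[h_0,\infty)$.*

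iii) *For every $h\in\mathcal P$, every phase and every $R>0$, there are $j<k$, with $j$ arbitrarily large, such that*
$$
t_k-t_j\ge R\,\ell(t_j),\qquad B_i=C_i=0\quad(j\le i<k).
$$

*Consequently, for $h\in\mathcal P$, no gains in (2.3) or (2.4) give a bound $\|\Psi(k,j)\|\le Ke^{K\ell(t_j)}$ for all $k\ge j$, whatever the constant $K$.*

We use the mass transference principle of Beresnevich and Velani [3, Theorem 2] in the following form. Suppose that $r_i\to0$ and that almost every real number lies in infinitely many intervals $(h_i-g(r_i),h_i+g(r_i))$. Then the set of points lying in infinitely many intervals $(h_i-r_i,h_i+r_i)$ has positive $\mathcal H^g$-measure in every nonempty open interval.

*Proof.* **Windows.** Start at a time $s_*\ge0$ with $\ell(s_*)\ge3h_0$. We divide $[s_*,\infty)$ into windows, in stages $q=1,2,\dots$

Stage $q$ begins at the time $s_0$ where the preceding stage ended, or at $s_*$ if $q=1$. It uses the windows $[s_i,s_{i+1}]$ with $s_{i+1}=s_i+q\ell(s_i)$, grouped in pairs. The pair $[s_{2i},s_{2i+2}]$ has length $T_i\le q(q+2)\ell(s_{2i})$, and we assign to it the radius $r_i=h_0^2/(8T_i)$.

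The part of $\mathcal I(\ell,g)$ over $[s_{2i},s_{2i+2}]$ is at most $2q\,g(1/\ell(s_{2i}))$. Also, $g(\lambda r)\ge\min(1,\lambda)g(r)$ for $\lambda>0$. So $\sum_ig(r_i)$ would diverge if the stage went on forever. We can therefore end the stage after finitely many pairs, and assign to them centres $h_i\in[h_0,h_0+q]$ such that the intervals $(h_i-g(r_i),h_i+g(r_i))$ cover $[h_0,h_0+q]$.

Now number the pairs of all stages consecutively, and note that $r_i\to0$. Let $\mathcal P$ be the set of $h\ge h_0$ with $|h-h_i|<r_i$ for infinitely many $i$. It is a $G_\delta$ set, and it equals $[h_0,\infty)$ if $g(r)=r$. Apply the mass transference principle to our intervals together with their reflections in $h_0$. It shows that $\mathcal P$ has positive $\mathcal H^g$-measure in every nonempty open subinterval of $(h_0,\infty)$. This proves ii).

**Coefficients.** Fix a nonzero smooth bump $\chi$ supported in $(-h_0/8,h_0/8)$. For the $i$-th pair, put
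$$
b_i=\frac{h_i}{\lfloor h_i/h_0\rfloor}\in[h_0,2h_0).
$$
We place translates of $\chi$ as follows:

- in the first window of the pair, at the points of $b_i\mathbb Z$;
- in the second window, at the points of $b_i(\mathbb Z+\tfrac12)$;
- in $(-\infty,s_*]$, at the points of $h_0\mathbb Z$.

In each case we keep only the translates supported inside the interval concerned. Let $C$ be their sum, and put $A=1$ and $B=\dot C-C$.

The bumps do not overlap, and every interval of length $6h_0$ contains a whole bump. Since $\chi\ne0$ and $\dot\chi-\chi\ne0$, the system is UCO and UCC. The gain $L=\kappa C$ and the feedback $u=-\kappa Bx$ give any prescribed rate when $\kappa$ is large. This proves i). Moreover,
$$
B_k=\int_{t_k}^{t_{k+1}}e^{t_{k+1}-s}\big(\dot C(s)-C(s)\big)\,ds=C_{k+1}-e^hC_k.\tag{5.2}
$$

**Blind windows.** Let $h\ge h_0$ satisfy $|h-h_i|<r_i$, and take any phase. Recall that $h_i$ is a multiple of $b_i$. Hence any two sampling times in the $i$-th pair differ, modulo $b_i$, by at most $r_iT_i/h_0=h_0/8$. On the other hand, the supports of the bumps in the two windows are at distance at least $b_i/2-h_0/4\ge h_0/4$ modulo $b_i$.

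So in at least one of the two windows, $C$ vanishes at every sampling time. Let $t_j$ and $t_k$ be the first and last sampling times in that window. By (5.2), $B_l=C_l=0$ for $j\le l<k$. If the window belongs to stage $q$, then
$$
t_k-t_j\ge q(\ell(t_j)-h)-2h.
$$
For $h\in\mathcal P$ this happens in arbitrarily late stages, which proves iii).

Between $t_j$ and $t_k$, both the state and the estimation error are multiplied by $e^{t_k-t_j}\ge e^{R\ell(t_j)}$, whatever the gains. The last assertion follows. ∎

**Remark 3.** For this system $\mathcal P\subset\mathcal P_\ell$, so each part of Corollary 1 is sharp.

- In a), the gauge $g(r)=1/\ln(e+1/r)$ shows that NUED can fail on a residual set of periods. Thus "dimension zero" cannot be improved to "countable", in contrast with the time-invariant case.
- In b), the gauge $g(r)=r^{1/\theta-1}$ shows that the dimension bound is attained.
- In c), if $\int_0^\infty\ell^{-2}=\infty$, then every $h\ge h_0$ can be exceptional.

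## 6. Sampling of nonuniformly observable systems

In this section $A$ and $C$ are only bounded and measurable, and the continuous-time Gramian may degenerate. In exchange, the conclusion holds for almost every phase, and the gains may grow.

**Theorem 4.** *Let $A$ and $C$ be bounded and measurable, and suppose that for some $\sigma,\alpha>0$ and $\nu\ge0$,*
$$
M(t,t+\sigma)\ge\alpha(1+|t|)^{-\nu}I\qquad(t\in\mathbb R).\tag{6.1}
$$

i) *Let $\nu<1$ and $\ell(t)=(1+|t|)^\theta$, where $(1+\nu)/2<\theta\le1$. For almost every $(h,\tau)$, the system (1.2) is $\ell$-observable, and there are gains with $\|G_k\|\le e^{o(\ell(t_k))}$ that make (2.3) $\ell$-stable with every rate.*

ii) *For every $\nu>1$ there is a scalar system satisfying (6.1) whose sampled system is neither NUCO nor NUED for almost every $(h,\tau)$.*

We parametrize grids as $h(\zeta+\mathbb Z)$, with $(h,\zeta)\in\Omega=[h_0,2h_0]\times[0,1]$. Countably many values of $h_0$ cover all grids.

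**Lemma 5.** *Let $Y$ be a bounded measurable $m\times n$ matrix function on a bounded interval $J$, and let $\lambda,\mu>0$. Suppose that*
$$
|\{t\in J:|Y(t)v|>\lambda\}|\ge\mu\qquad\text{for every unit vector }v.
$$
*Put $\lambda'=\lambda/(8n\sqrt m)$. Then, outside a subset of $\Omega$ of measure at most $K/\mu$, the grid contains, for every unit vector $v$, a point $t\in J$ with $|Y(t)v|>\lambda'$. The constant $K$ depends only on $n$ and $h_0$.*

*Proof.* We first treat one bounded set $E$ of positive measure. Put $f=\mathbf 1_E$ and $Z(h,\zeta)=h\sum_kf(h(\zeta+k))$. The Fourier coefficients of $Z(h,\cdot)$ are $\hat f(r/h)$, $r\in\mathbb Z$. By Parseval's identity and the substitution $\xi=r/h$,
$$
\int_\Omega(Z-|E|)^2=2\int_0^\infty|\hat f(\xi)|^2\sum_{h_0\xi\le r\le2h_0\xi}\frac r{\xi^2}\,d\xi\le4h_0^2|E|.
$$
Hence the grids missing $E$ have measure at most $4h_0^2/|E|$.

Next we find a part of $J$ on which every $v$ is visible for a fixed fraction of the time. Apart from a remainder of measure less than $\mu/4$, split $J$ into finitely many measurable pieces of equal measure. We can do this so that, on each piece, $Y$ is within $\lambda'$ of a constant matrix. We select pieces in rounds, as long as the total measure selected is less than $\mu/4$.

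At the start of a round, consider all the rows of the constant matrices of the unselected pieces. By hypothesis, for every unit $v$, one of these rows $\psi$ has $|\psi v|\ge\lambda/(2\sqrt m)$. In particular the rows span $\mathbb R^n$. Choose $n$ of them with maximal absolute determinant, and select the at most $n$ pieces they come from.

By Cramer's rule, each row is a combination of the chosen ones with coefficients in $[-1,1]$. So, for every unit $v$, some chosen row has $|\psi v|\ge4\lambda'$. Then $|Y(t)v|>\lambda'$ throughout the corresponding piece.

The union $S$ of the selected pieces thus satisfies $|S|\ge\mu/4$. Also, each set $S_v=\{t\in S:|Y(t)v|>\lambda'\}$ has measure at least $|S|/n$. Apply Lemma 2 as in the proof of Theorem 1, now on $S$, with $Q=Y^TY-\lambda'^2I$ and $\varepsilon=1/(2n)$. We obtain at most $N(n^2,1/(2n))$ sets of measure at least $\mu/(8n)$ such that every $S_v$ contains one of them. The first paragraph bounds the measure of the grids that miss one of these sets. ∎

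*Proof of Theorem 4.* i) Fix $\theta'$ with $(1+\nu)/2<\theta'<\theta$. Partition $\mathbb R$ by the points $\pm s_i$, where $s_0=0$ and $s_{i+1}=s_i+(1+s_i)^{\theta'}$. Let $J$ be one of the two intervals of index $i$, with $i$ large.

By (6.1), on each window of length $\sigma$ in $J$, every nonzero solution has
$$
\int\rho_x^2\ge b:=\alpha e^{-2a\sigma}(2+2s_i)^{-\nu}.
$$
Hence $\rho_x^2>b/(2\sigma)$ on a subset of that window of measure at least $b/(2\bar c^2)$. Lemma 5 therefore applies to $Y(t)=C(t)\Phi_A(t,\inf J)$, with
$$
\lambda=e^{-a|J|}\sqrt{b/(2\sigma)}\ge e^{-K|J|},\qquad\mu\ge K^{-1}(1+s_i)^{\theta'-\nu}.
$$
Moreover,
$$
\sum_i(1+s_i)^{\nu-\theta'}\le K\int_0^\infty(1+t)^{\nu-2\theta'}dt<\infty .
$$
By the Borel–Cantelli lemma, for almost every grid, all but finitely many $J$ are *good*: every nonzero solution has a sampling time in $J$ at which $\rho_x>e^{-K_1|J|}$. Here $K_1$ does not depend on $J$.

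Fix such a grid and write $\ell'(t)=(1+|t|)^{\theta'}$, so that $\ell'=o(\ell)$. After any $t_j$, a whole good interval occurs within time $K\ell'(t_j)$. From then on, the Gramian in (2.2) is at least $e^{-K\ell'(t_j)}I$. This proves $\ell$-observability.

To construct the gains, group consecutive intervals $n$ at a time. On the finitely many groups that contain a bad interval, put $G_k=0$. On any other group, of length $T$, use one run from Step 2 of Proposition 2, with $c=e^{-K_1T}$. As long as $X_k\ne0$, each interval of the group produces a correction. So the product over the group is zero. The gains and the partial products within the group are bounded by $e^{KT}$, since there are at most $n$ corrections.

It follows that $\|G_k\|\le e^{K\ell'(t_k)}$, that $\|\Psi(k,j)\|\le e^{K\ell'(t_j)}$, and that $\Psi(k,j)=0$ when $t_k-t_j\ge K\ell'(t_j)$. Since $\ell'=o(\ell)$, this proves i).

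ii) Take $A=1$, and let $C$ be the indicator function of
$$
\bigcup_{i\in\mathbb Z}\big[i,\ i+\tfrac12(1+|i|)^{-\nu}\big].
$$
Then (6.1) holds with $\sigma=2$. The support of $C$ has finite measure, so $\int_0^h\sum_kC(\tau+kh)\,d\tau<\infty$. For every $h$ and almost every $\tau$, only finitely many $C_k$ are nonzero. After the last of them, the Gramian vanishes and the error grows like $e^t$, whatever the gains. ∎

## 7. Conclusions

Under (H), slow periodic sampling can destroy uniform observability and detectability for all large periods. Their nonuniform versions, and the dual stabilization properties, survive outside a set of periods of Hausdorff dimension zero. One integral decides how the size of the transients trades against the size of the exceptional set, and for almost every period the critical size is $e^{t^{1/2+o(1)}}$.

For systems that are nonuniform before sampling, the threshold for polynomial degeneration of the Gramian is $\nu=1$. We have not settled the case $\nu=1$ itself, nor whether the exponent $(1+\nu)/2$ in Theorem 4 is optimal when $0<\nu<1$.
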